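# The Worst-Case Likelihood Ratio: Curvature and the Adversarial Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary classification against an $\infty$-Wasserstein adversary, a single function determines an optimal classifier for every class prior: the log-likelihood ratio of the least favorable pair. We ask how steep this *robust logit* is and how it evolves with the budget $\epsilon$. For any norm and any convex feature space, we bound its Lipschitz constant by a gap between the two score functions at points $2\epsilon$ apart. In particular, if one class is $\kappa$-strongly log-concave and the clean logit is $L$-Lipschitz, there is a robust logit with Lipschitz constant $(L-2\kappa\epsilon)_+$. The bound is dimension-free and exact for Gaussians. In Euclidean space, this rate of flattening characterizes strong log-concavity. For $L$-Lipschitz log-densities on a convex subset of $\mathbb R^d$, we also show that the robust logit moves with the budget at speed $O(\sqrt{dL/\epsilon}+L)$, and that the square-root term is sharp in every norm and dimension. The proofs combine the generalized Strassen theorem with displacement convexity of entropy and require no regularity of decision boundaries.

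## 1 Introduction

Pydi and Jog [18] observed that the mass of an $\epsilon$-expansion is a $2$-alternating capacity. This places adversarial classification within the theory of Huber and Strassen [12]. There is a pair of perturbed distributions $p_0^*,p_1^*$ that is least favorable for all priors at once, and thresholding $\log(dp_1^*/dp_0^*)$ gives optimal classifiers. The construction is abstract, and [18] leaves open how the worst-case distributions change with $\epsilon$.

One example can be solved by hand. For the classes $N(0,I)$ and $N(v,I)$ with Euclidean perturbations, the adversary slides the means toward each other [2]. The worst-case log-likelihood ratio stays linear, and its slope falls from $|v|$ to $|v|-2\epsilon$. For other distributions the optimal attack is not a translation, and it could conceivably make the ratio steeper or discontinuous.

This suggests our question: *at what rate does an adversary flatten the likelihood ratio, and which property of the data sets that rate?* We show that the rate is set by the curvature of the log-density. Our contributions are as follows.

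- **A two-point bound on the robust logit:** We construct a robust logit whose Lipschitz constant is controlled by
$$\sup_{\|x-y\|=\rho}\frac{\langle\nabla\log p_1(x)-\nabla\log p_0(y),\,x-y\rangle}{\rho}\qquad\text{for }\rho\text{ near }2\epsilon .$$
No convexity of the densities is needed. We also obtain a separation estimate between any two optimal classifiers for different priors. See Section 4.

- **Flattening characterizes curvature:** Under $\kappa$-strong log-concavity, the bound on the slope drops by $2\kappa$ per unit of budget. Conversely, in Euclidean space, a density with this property for all log-Lipschitz alternatives is $\kappa$-strongly log-concave. See Section 5.

- **Sharp speed of evolution:** For Lipschitz log-densities, the robust logit and the logarithm of a worst-case density are Lipschitz functions of $\sqrt\epsilon$ on bounded intervals, uniformly over the feature space. The leading constant has the optimal order $\sqrt{dL}$. See Section 6.

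Section 2 collects the tools we use, and Section 3 defines robust logits and reviews related work. Section 7 discusses limitations. The remaining proofs are in the appendices.

**Notation:** We fix a norm $\|\cdot\|$ on $\mathbb R^d$ and a closed convex set $\mathcal X$ with nonempty interior. Open sets, complements and closed balls $B_\rho(x)$ are relative to $\mathcal X$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue measure. The class distributions have densities $p_i=e^{-U_i}$, with $U_i:\mathcal X\to\mathbb R$ continuous. The clean logit is $F_0=\log(p_1/p_0)=U_0-U_1$. Throughout, $r=2\epsilon$, and the priors of labels $0$ and $1$ are in the ratio $e^\tau:1$. We write $\mu\preceq\nu$ for domination of measures.

## 2 Preliminaries

### 2.1 Set Expansions and Adversarial Risk

Let $A^{\oplus\epsilon}=\bigcup_{x\in A}B_\epsilon(x)$ and $A^{-\epsilon}=\{x:\operatorname{dist}(x,A^c)>\epsilon\}$. Up to normalization, the adversarial risk of predicting label $1$ on a Borel set $A$ is
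$$J_\tau(A)=e^\tau p_0(A^{\oplus\epsilon})+p_1\big((A^c)^{\oplus\epsilon}\big),\qquad J_\tau^*=\inf_A J_\tau(A).$$
The set $\{x:\operatorname{dist}(x,A)=\epsilon\}$ is porous, hence Lebesgue null [18, Section 4]. Therefore
$$J_\tau(A)=p_1\big((A^{-\epsilon})^c\big)+e^\tau p_0\big(((A^c)^{-\epsilon})^c\big).\tag{1}$$

By convexity of $\mathcal X$, each point of $B_\rho(z)$ lies within $\|z-z'\|+|\rho-\rho'|$ of $B_{\rho'}(z')$. So the maximum and the minimum of a $\Lambda$-Lipschitz function over $B_\rho(z)$ are $\Lambda$-Lipschitz in $z$ and in $\rho$. We use this without further comment.

### 2.2 Optimal Transport and Entropy

A *$\tau$-plan* is a measure $\pi$ on $\{(x,y)\in\mathcal X^2:\|x-y\|\le r\}$ with marginals $\pi_1\preceq p_1$ and $\pi_2\preceq e^\tau p_0$. We rely on three known results.

**Proposition 1.** *Let $\epsilon>0$.*

*(a) For every $\tau$, the risk $J_\tau$ has a Borel minimizer [10].*

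*(b) For every $\tau$, there is a $\tau$-plan of total mass $J_\tau^*$ [18, Section 6].*

*(c) There are $p_0^*,p_1^*$ with $W_\infty(p_i,p_i^*)\le\epsilon$ such that $\inf_A\{e^\tau p_0^*(A)+p_1^*(A^c)\}=J_\tau^*$ for all $\tau$ ([12, Theorem 4.1], applied to the capacities of [18, Section 5]).*

Part (b) is the generalized Strassen theorem, with the labels exchanged when $\tau<0$. We use part (c) only to interpret our results.

For a density $f$, let $\operatorname{Ent}(f)=\int f\log f$. The entropy of a random vector is that of its law. Let $\mathcal D$ be the set of compactly supported probability densities on $\mathcal X$ with finite entropy. For $\alpha\in\mathcal D$,
$$\mathrm{KL}(\alpha\|p_i)=\operatorname{Ent}(\alpha)+\int U_i\,d\alpha<\infty .$$

The next lemma is McCann's displacement convexity [16], in the form needed for $W_\infty$ with an arbitrary norm.

**Lemma 1.** *Let $\alpha,\beta\in\mathcal D$ satisfy $W_\infty(\alpha,\beta)\le R$. There is a coupling $(X,Y)$ of $\alpha$ and $\beta$ with $\|X-Y\|\le R$ almost surely, such that $Z_t=(1-t)X+tY$ satisfies*
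$$\operatorname{Ent}(Z_t)\le(1-t)\operatorname{Ent}(X)+t\operatorname{Ent}(Y)\qquad\text{for all }t\in[0,1].$$

We call such a coupling *convex*. The proof is in Appendix A.

## 3 Robust Logits: Definitions and Related Work

### 3.1 Separated Pairs and Robust Logits

**Definition 1 (Robust logit).** A *robust logit* at budget $\epsilon$ is a continuous function $G:\mathcal X\to\mathbb R$ such that $\{G>\tau\}$ minimizes $J_\tau$ for every $\tau$. We write $\mathsf L(\epsilon)$ for the infimum of the Lipschitz constants of robust logits, with $\inf\varnothing=\infty$.

We study robust logits through the sets of points that a classifier protects.

**Definition 2 (Separated pair).** A pair $(S_1,S_0)$ of open sets is *separated* if $\|x-y\|>r$ for all $x\in S_1$ and $y\in S_0$. Its *cost* is $p_1(S_1^c)+e^\tau p_0(S_0^c)$.

A $\tau$-plan gives no mass to $S_1\times S_0$, so
$$\pi(\mathcal X^2)=\pi_1(S_1^c)+\pi_2(S_0^c)-\pi(S_1^c\times S_0^c)\le p_1(S_1^c)+e^\tau p_0(S_0^c).\tag{2}$$
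Hence every separated pair costs at least $J_\tau^*$. A pair of cost $J_\tau^*$ is *optimal at $\tau$*, or at $(r,\tau)$ when the budget varies.

For any $A$, the pair $(A^{-\epsilon},(A^c)^{-\epsilon})$ is separated, as one sees by considering midpoints. By (1), it is optimal when $A$ minimizes $J_\tau$. So optimal pairs exist. By (2), a separated pair is optimal whenever its cost equals the mass of some $\tau$-plan.

Define two functions with values in $[-\infty,\infty]$:
$$\begin{aligned}a(x)&=\sup\{\tau:\ x\in S_1\text{ for some pair optimal at }\tau\},\\ b(y)&=\inf\{\tau:\ y\in S_0\text{ for some pair optimal at }\tau\}.\end{aligned}$$
They record the priors at which it stops being worthwhile to protect a point. Exchanging the labels replaces $(\tau,a,b)$ by $(-\tau,-b,-a)$. We refer to this as *symmetry*.

**Lemma 2.** *(a) Let $(S_1,S_0)$ and $(S_1',S_0')$ be optimal at $\tau>\tau'$, respectively. Then $S_1\setminus S_1'$ and $S_0'\setminus S_0$ are null, and $(S_1,S_0')$ is separated. In particular, $a(x)\le b(y)$ whenever $\|x-y\|\le r$.*

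*(b) For every $\delta>0$, we have $b(y)\le\sup_{B_{r+\delta}(y)}a$ and $a(x)\ge\inf_{B_{r+\delta}(x)}b$.*

The following proposition connects Definition 1 with the Nash equilibria of [18] and with adversarial training.

**Proposition 2.** *Let $G$ be a robust logit.*

*(a) We have $a(x)=\min_{B_\epsilon(x)}G$ and $b(y)=\max_{B_\epsilon(y)}G$. In particular, $\operatorname{Lip}(b)\le\mathsf L(\epsilon)$.*

*(b) For any pair as in Proposition 1(c), $dp_1^*/dp_0^*=e^G$.*

*(c) The function $q_\epsilon=e^bp_0$ is a probability density with $W_\infty(p_1,q_\epsilon)\le2\epsilon$. The pair $(p_0,q_\epsilon)$ has Bayes risk $J_\tau^*$ for every $\tau$.*

*(d) Among Borel functions, $G$ minimizes the adversarial logistic risk*
$$\int\sup_{B_\epsilon(y)}\log(1+e^{G})\,dp_0(y)+\int\sup_{B_\epsilon(x)}\log(1+e^{-G})\,dp_1(x).$$

Both proofs are in Appendix B. Part (c) identifies a canonical worst-case density, in which the adversary spends the whole budget on class $1$.

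### 3.2 Related Work

Frank and Niles-Weed [8] prove that adversarial surrogate risks have Borel minimizers. Frank [7] describes optimal classifiers through the worst-case conditional probability, and Li and Telgarsky [15] relate convex losses to reweighted $0$-$1$ problems. Lemma 2(a) and Proposition 2 adapt ideas from these papers, from [12], and from the submodularity arguments of [3].

Bungert, García Trillos and Murray [3] construct an optimal classifier with a regular boundary for a fixed prior. García Trillos and Murray [11] derive an evolution equation in $\epsilon$ for boundaries that are assumed to be regular. Morris, Murray and Stinson [17] show that, for non-degenerate densities, optimal classifiers lie within $O(\sqrt\epsilon)$ of the Bayes classifier, and within $O(\epsilon)$ when its boundary is smooth. Our Lemma 6 is a counterpart of their square-root estimate for logits. Theorem 4 goes further by comparing any two positive budgets, with no non-degeneracy assumption.

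The closest estimates come from optimal transport. Ferrari and Santambrogio [6] show that one $W_2$ proximal step for relative entropy contracts the Lipschitz constant of the log-density ratio by $(1+\kappa h)^{-1}$, where $h$ is the step size. Caillet and Santambrogio [4] show that steps with other convex costs preserve moduli of continuity, with Lebesgue measure as the reference. Khudiakova, Maas and Pedrotti [14], extending [5], prove the Euclidean bound $W_\infty(p_0,p_1)\le L/\kappa$ for an $L$-log-Lipschitz perturbation of a $\kappa$-strongly log-concave density. That bound is the endpoint $2\epsilon=L/\kappa$ of Theorem 2, which covers all smaller budgets and all norms.

Our proofs use neither the Monge–Ampère equation nor diffusions. They borrow the idea of doubling variables from viscosity theory [13] and apply it to probability measures. Theorem 3 is modeled on the characterization of curvature by gradient estimates for the heat flow [19].

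## 4 Lipschitz Regularity via Displacement Convexity

### 4.1 An Entropy Comparison Principle

An optimal pair leaves class $0$ unprotected outside $S_0$ only because that mass is matched to protected mass of class $1$. We first express this in terms of entropy.

**Lemma 3.** *Let $(S_1,S_0)$ be optimal at $\tau$, and let $\sigma\in\mathcal D$ satisfy $\sigma(S_0)=0$. There is $\alpha'\in\mathcal D$ with $\alpha'(S_1)=1$, $W_\infty(\alpha',\sigma)\le r$, and*
$$\mathrm{KL}(\alpha'\|p_1)\le\mathrm{KL}(\sigma\|p_0)-\tau .$$

*Proof.* Take a $\tau$-plan $\pi$ of mass $J_\tau^*$. Equality holds in (2), so $\pi(S_1^c\times S_0^c)=0$ and $\pi_2=e^\tau p_0$ on $S_0^c$. Put $k=e^{-\tau}d\sigma/dp_0$, chosen to vanish on $S_0$. The measure $k(y)\pi(dx,dy)$ has second marginal $\sigma$ and is concentrated on $S_1\times S_0^c$.

Let $\alpha'$ be its first marginal. It has bounded support and $W_\infty(\alpha',\sigma)\le r$. Its density with respect to $\pi_1$ is the conditional mean $\bar k(x)$ of $k(y)$. Using $\pi_1\preceq p_1$ and then Jensen's inequality,
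$$\mathrm{KL}(\alpha'\|p_1)\le\int\bar k\log\bar k\,d\pi_1\le\int k\log k\,d\pi_2=\mathrm{KL}(\sigma\|p_0)-\tau.\qquad\square$$

The key step is to apply this lemma to an intermediate point of a convex coupling.

**Lemma 4.** *Let $(S_1,S_0)$ be optimal at $(r,\tau)$. Let $R\ge r$, $t=r/R$, $\delta>0$ and $\beta\in\mathcal D$. Suppose $\alpha$ minimizes $\mathrm{KL}(\cdot\|p_1)$, up to an error $\delta$, over*
$$\mathcal C(\beta)=\{\alpha\in\mathcal D:\ \alpha(S_1)=1,\ W_\infty(\alpha,\beta)\le R\}.$$
*Then every convex coupling $(X,Y)$ of $\alpha$ and $\beta$ satisfies, with $\Delta=\operatorname{Ent}(Y)-\operatorname{Ent}(X)$,*
$$\tau\le t\Delta+\mathbb E\big[U_0(Z_t)-U_1(X)\big]+\delta.\tag{3}$$

*Proof.* Almost surely $X\in S_1$ and $\|Z_t-X\|\le r$, so $Z_t\notin S_0$. Apply Lemma 3 to the law of $Z_t$. The resulting $\alpha'$ has $W_\infty(\alpha',\beta)\le r+(1-t)R=R$, so it belongs to $\mathcal C(\beta)$. Therefore
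$$\operatorname{Ent}(X)+\mathbb EU_1(X)-\delta\le\mathrm{KL}(\alpha'\|p_1)\le\operatorname{Ent}(Z_t)+\mathbb EU_0(Z_t)-\tau .$$
Substituting $\operatorname{Ent}(Z_t)\le\operatorname{Ent}(X)+t\Delta$ gives (3). $\square$

**Proposition 3 (Comparison principle).** *Let $(S_1,S_0)$ be optimal at $(r,\tau)$ and $(S_1',S_0')$ optimal at $(r',\tau')$. Let $R\ge\max(r,r')$, $t=r/R$ and $t'=r'/R$. Suppose that $\|x-y\|<R$ for some $x\in S_1$ and $y\in S_0'$.*

*For every $\delta>0$, there are bounded random vectors $X\in S_1$ and $Y\in S_0'$ with $\|X-Y\|\le R$, and a real number $\Delta$, such that (3) holds and*
$$\tau'\ge t'\Delta+\mathbb E\big[U_0(Y)-U_1(Z_{1-t'})\big]-\delta.\tag{4}$$

*Proof.* Consider pairs $(\alpha,\beta)\in\mathcal D^2$ with $\alpha(S_1)=\beta(S_0')=1$ and $W_\infty(\alpha,\beta)\le R$. Uniform distributions on small balls around $x$ and $y$ give one such pair. Choose a pair that minimizes the nonnegative quantity $\mathrm{KL}(\alpha\|p_1)+\mathrm{KL}(\beta\|p_0)$ up to $\delta$, and take a convex coupling.

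Each member of the pair is $\delta$-optimal when the other is held fixed. So Lemma 4 gives (3). By symmetry, the same lemma applied to $(Y,X)$ gives (4). $\square$

When the two budgets agree, the unknown entropy difference $\Delta$ cancels between (3) and (4).

### 4.2 The Two-Point Bound

For $h>0$, put $s=h/(r+h)$. Let $\omega_r(h)$ be the supremum of $0$ and of all the quantities
$$U_1\big(x+s(y-x)\big)-U_1(x)+U_0\big(y+s(x-y)\big)-U_0(y),\qquad r<\|x-y\|\le r+h.\tag{5}$$
Define the *score gap* by
$$\Lambda(r)=\liminf_{h\downarrow0}\frac{\omega_r(h)}h .$$
If the $U_i$ are $C^1$, we can integrate along the segment in (5). Since $s\|x-y\|\le h$, this gives
$$\Lambda(r)\le\limsup_{\rho\to r}\ \sup_{\|x-y\|=\rho}\frac{\langle\nabla\log p_1(x)-\nabla\log p_0(y),\,x-y\rangle_+}{\rho}.\tag{6}$$

**Theorem 1.** *Suppose $\Lambda=\Lambda(2\epsilon)<\infty$. Then $a$ and $b$ are finite and $\Lambda$-Lipschitz, and*
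$$a(x)=\min_{B_r(x)}b,\qquad b(y)=\max_{B_r(y)}a.\tag{7}$$
*The function*
$$F_\epsilon(z)=\tfrac12\Big(\max_{B_\epsilon(z)}a+\min_{B_\epsilon(z)}b\Big)$$
*is a $\Lambda$-Lipschitz robust logit, so $\mathsf L(\epsilon)\le\Lambda(2\epsilon)$.*

*Moreover, let $A$ and $A'$ be any minimizers of $J_\tau$ and $J_{\tau'}$, where $\tau>\tau'$. Then*
$$\tau-\tau'\le\Lambda\,(\|x-y\|-2\epsilon)\qquad\text{for all }x\in A^{-\epsilon},\ y\in(A'^c)^{-\epsilon}.\tag{8}$$

*Proof.* Fix $h$ with $\omega_r(h)<\infty$. Let $(S_1,S_0)$ and $(S_1',S_0')$ be optimal at $\tau>\tau'$, and suppose $x\in S_1$ and $y\in S_0'$ satisfy $\|x-y\|<r+h$. Apply Proposition 3 with $r'=r$ and $R=r+h$. Subtracting (4) from (3),
$$\tau-\tau'\le\mathbb E\big[U_1(Z_{1-t})-U_1(X)+U_0(Z_t)-U_0(Y)\big]+2\delta .$$
Here $1-t=s$, and $\|X-Y\|>r$ by Lemma 2(a). The expectation is therefore at most $\omega_r(h)$. Letting $\delta\to0$ and using the definitions of $a$ and $b$, we obtain
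$$a(x)\le b(y)+\omega_r(h)\qquad\text{whenever }\|x-y\|<r+h.\tag{9}$$

If $\|y-y'\|<h$, then Lemma 2(b) with small $\delta$, together with (9), gives $b(y)\le b(y')+\omega_r(h)$. Subdividing a segment, we find that all $y,y'$ satisfy
$$b(y)\le b(y')+\big(\|y-y'\|/h+1\big)\,\omega_r(h).$$
Letting $h\downarrow0$ along a suitable sequence shows that $b$ is either $\Lambda$-Lipschitz or identically infinite. The same holds for $a$ by symmetry.

If $b\equiv+\infty$, then every optimal pair has $S_0=\varnothing$ and costs at least $e^\tau$. This is impossible for $\tau>0$, since $(\varnothing,\mathcal X)$ costs $1$. By symmetry, $a\not\equiv-\infty$. As $a\le b$, both functions are finite. Lemma 2 and continuity now give (7).

Next, $\max_{B_\epsilon(z)}a\le\min_{B_\epsilon(z)}b$ by Lemma 2(a). Hence $a(x)\le F_\epsilon(z)\le b(x)$ whenever $\|x-z\|\le\epsilon$, and so
$$J_\tau(\{F_\epsilon>\tau\})\le e^\tau p_0(b>\tau)+p_1(a\le\tau).$$
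A pair that is optimal at $\theta>\tau$ has $S_1\subseteq\{a>\tau\}$ and $S_0\subseteq\{b\le\theta\}$. Thus
$$e^{\theta}p_0(b>\theta)+p_1(a\le\tau)\le J^*_\theta\le e^{\theta-\tau}J_\tau^* .$$
Letting $\theta\downarrow\tau$ shows that $\{F_\epsilon>\tau\}$ is optimal. The function $F_\epsilon$ is $\Lambda$-Lipschitz because $a$ and $b$ are.

Finally, take $x,y$ as in (8). Then $a(x)\ge\tau$, $b(y)\le\tau'$ and $\|x-y\|>r$. Let $y''$ be the point of $[x,y]$ at distance $r$ from $x$. Then $a(x)\le b(y'')\le b(y)+\Lambda(\|x-y\|-r)$. $\square$

Inequality (8) says that optimal decisions cannot stay pinned as the prior changes. The protected regions for two priors are separated by an extra margin of at least $(\tau-\tau')/\Lambda$.

## 5 Flattening and Log-Concavity

### 5.1 Linear Decay of the Slope

For $\kappa\in\mathbb R$, call $U$ *$\kappa$-convex* if
$$U((1-s)x+sy)\le(1-s)U(x)+sU(y)-\tfrac\kappa2s(1-s)\|x-y\|^2$$
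for all $x,y\in\mathcal X$ and $s\in[0,1]$.

**Theorem 2 (Flattening).** *Suppose $U_i=U+V_i$, where $U$ is $\kappa$-convex and $V_i$ is $L_i$-Lipschitz. Then, for every $\epsilon>0$,*
$$\mathsf L(\epsilon)\le\Lambda(2\epsilon)\le(L_0+L_1-2\kappa\epsilon)_+ .$$
*In particular, if $U_0$ or $U_1$ is $\kappa$-convex, then*
$$\mathsf L(\epsilon)\le\big(\operatorname{Lip}(F_0)-2\kappa\epsilon\big)_+.\tag{10}$$

*Proof.* Write $\ell=\|x-y\|$ in (5). The terms involving $U$ contribute at most $-\kappa s(1-s)\ell^2$. The other terms contribute at most $(L_0+L_1)s\ell$. So (5) is at most
$$s\ell\,\big(L_0+L_1-\kappa(1-s)\ell\big).$$
We have $s\ell\le h$, and $(1-s)\ell\to r$ uniformly as $h\to0$. This bounds $\Lambda(r)$, and Theorem 1 applies. For (10), take $U=U_0$ or $U=U_1$. $\square$

*Remark.* When $\mathcal X=\mathbb R^d$ and $U=0$, the bound $L_0+L_1$ is what translation invariance suggests. Translations give nothing comparable for Gaussian tails or near a boundary, and they do not produce decay. In (10), the common factor of the two densities enters only through its curvature.

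*Remark.* If $\Lambda(2\epsilon)=0$, then $b$ is constant, so $q_\epsilon=p_0$ and $W_\infty(p_0,p_1)\le2\epsilon$. For $\kappa>0$, Theorem 2 thus gives $W_\infty(p_0,p_1)\le(L_0+L_1)/\kappa$ in every norm.

**Example (Smoothed data).** Let the norm be Euclidean and let $p_i=\nu_i*N(0,\sigma^2I)$. Suppose every point of $\operatorname{supp}\nu_1$ is within distance $D$ of every point of $\operatorname{supp}\nu_0$. These densities need not be log-concave. However, $\sigma^2\nabla\log p_i(x)=m_i(x)-x$, where $m_i(x)$ is an average of points of $\operatorname{supp}\nu_i$. So (6) gives
$$\mathsf L(\epsilon)\le(D-2\epsilon)_+/\sigma^2 .$$

### 5.2 Sharpness and the Converse

The following lemma produces instances for which $b$ is known. Its proof is in Appendix C.

**Lemma 5.** *Let $\phi$ be continuous with null level sets. Let $\Psi:\mathcal X\to\mathcal X$ be a Borel map such that $\|\Psi(y)-y\|\le r$ and $\phi(y)=\min_{B_r(\Psi(y))}\phi$ for all $y$. If $p_1=\Psi_\sharp(e^\phi p_0)$, then $b=\phi$. Consequently, $\mathsf L(\epsilon)\ge\operatorname{Lip}(\phi)$.*

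For $p_0=N(0,I)$ and $p_1=N(v,I)$ with $|v|>r$, take $\Psi(y)=y+rv/|v|$ and $e^\phi p_0=N(v-rv/|v|,I)$. This gives $\mathsf L(\epsilon)=|v|-2\epsilon$ in the Euclidean norm, so (10) is an equality. More generally, the coefficient of $\epsilon$ in (10) cannot be improved for any base density with bounded Hessian.

**Theorem 3 (Characterization of curvature).** *Let $\mathcal X=\mathbb R^d$ with the Euclidean norm, let $U_0$ be $C^2$ with bounded Hessian, and let $\kappa\in\mathbb R$. The following are equivalent.*

*(i) $\nabla^2U_0\succeq\kappa I$ everywhere.*

*(ii) Inequality (10) holds for every $\epsilon>0$ and every $p_1$ for which $F_0$ is Lipschitz.*

*Proof.* Theorem 2 shows that (i) implies (ii). For the converse, after a rigid motion it suffices to prove $\partial_{11}U_0(0)\ge\kappa$. We prescribe a function $b$ that is steepest at the origin and compute the clean logit that produces it.

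Choose a smooth nonincreasing $g:[0,\infty)\to[\frac12,1]$ with $g(\rho)=1-\rho^4$ near $0$, $g=\frac12$ for large $\rho$, and $\rho g'>-g$. Let $\phi_0(y)=y_1g(|y|)$. With $\rho=|y|$ and $c=y_1/\rho$,
$$\partial_1\phi_0=g+c^2\rho g'>0,\qquad|\nabla\phi_0|^2=g^2+c^2\rho g'(2g+\rho g')\le g^2 .$$
Let $\psi$ be smooth and bounded, with $0<\psi'\le1$ and $\psi(u)=u$ near $0$. Put $\phi=\psi\circ\phi_0+\text{const}$, with the constant chosen so that $e^\phi p_0$ has mass $1$.

Then $0<|\nabla\phi(y)|\le g(|y|)$ and $\nabla\phi(0)=e_1$, so $\operatorname{Lip}(\phi)=1$. The field $n=\nabla\phi/|\nabla\phi|$ is smooth and equals $e_1$ outside a compact set. Near the origin, $n=e_1+O(|y|^4)$.

For small $r$, the map $\Psi=\mathrm{id}+rn$ is a diffeomorphism. Since $\phi$ has no critical points, a minimizer $y$ of $\phi$ on $B_r(x)$ lies on the sphere, and the Lagrange condition reads $x=\Psi(y)$. So Lemma 5 applies to $p_1=\Psi_\sharp(e^\phi p_0)$ and gives $\mathsf L(r/2)\ge1$.

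By change of variables,
$$F_0(\Psi(y))=\phi(y)+U_0(y+rn(y))-U_0(y)-\log\det(I+rDn(y)).$$
Differentiating gives $\nabla F_0(\Psi(y))=\nabla\phi(y)+rE_r(y)$, where
$$E_r(y)=\int_0^1\nabla^2U_0(y+urn(y))\,n(y)\,du+O\big(|Dn(y)|+|D^2n(y)|\big).$$
The error term is uniform in small $r$ because $Dn$ has compact support. Thus $E_r$ is uniformly bounded, and $E_r(y)\to\nabla^2U_0(0)e_1$ as $(r,y)\to(0,0)$.

For $|y|\ge\delta$, we have $|\nabla\phi+rE_r|\le g(\delta)+O(r)$, with $g(\delta)<1$. For $|y|<\delta$ and small $\delta$, we have $|\nabla\phi+rE_r|\le1+r\langle n,E_r\rangle+O(r^2)$. Letting $r\to0$ and then $\delta\to0$ gives
$$\operatorname{Lip}(F_0)\le1+r\,\partial_{11}U_0(0)+o(r).$$
By (ii), $1\le\operatorname{Lip}(F_0)-\kappa r$. Hence $\partial_{11}U_0(0)\ge\kappa$. $\square$

In particular, if such a $p_0$ fails to be log-concave at even one point, there is a $p_1$ for which the adversary forces every robust logit to be strictly steeper than the clean one.

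## 6 Evolution with the Budget

In this section, $U_i$ is $L_i$-Lipschitz on $\mathcal X$, and $L=L_0+L_1>0$. This covers all positive Lipschitz densities on a compact convex set, such as $[0,1]^d$ with the $\ell_\infty$ norm. By Theorem 2, $\Lambda(r)\le L$ for all $r$. We write $a_r,b_r$ to show the dependence on the budget, and we set $q_0=p_1$.

### 6.1 An Upper Bound on the Speed

Let $M(r)=3\sqrt{dLr}+3Lr$. The first lemma compares a positive budget with budget zero.

**Lemma 6.** *For all $r>0$, we have $a_r\le F_0+M(r)$ and $b_r\ge F_0-M(r)$.*

The second uses this bound to control the term $\Delta$ in Proposition 3, which no longer cancels when the budgets differ.

**Lemma 7.** *Let $r,r'>0$, with minimum $\underline r$ and maximum $\bar r$. If $\|x-y\|\le\bar r$, then*
$$a_r(x)-b_{r'}(y)\le E(r,r'):=(\bar r-\underline r)\Big(\frac{M(\bar r)+L\bar r}{\underline r}+L\Big).$$

Both proofs are in Appendix D.

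**Theorem 4 (Speed of evolution).** *For all $\epsilon,\epsilon'\ge0$,*
$$\max\Big\{\|F_\epsilon-F_{\epsilon'}\|_\infty,\ \Big\|\log\frac{q_\epsilon}{q_{\epsilon'}}\Big\|_\infty\Big\}\le9\sqrt{dL}\,\big|\sqrt\epsilon-\sqrt{\epsilon'}\big|+11L\,|\epsilon-\epsilon'| .$$

*Proof.* By Lemma 7 and (7),
$$a_r(x)\le\min_{B_{r'}(x)}b_{r'}+E=a_{r'}(x)+E,\qquad b_r(y)=\max_{B_r(y)}a_r\le b_{r'}(y)+E .$$
Since $E$ is symmetric in $r$ and $r'$, both $a_r$ and $b_r$ are locally Lipschitz in $r>0$. Their derivatives in $r$ are bounded in absolute value by
$$M(r)/r+2L=3\sqrt{dL/r}+5L .$$
By Lemma 6 and (7), both functions converge uniformly to $F_0$ as $r\to0$. Integrating and substituting $r=2\epsilon$ bounds the change in each of them by
$$6\sqrt{2dL}\,\big|\sqrt\epsilon-\sqrt{\epsilon'}\big|+10L\,|\epsilon-\epsilon'| .$$
This proves the claim for $q_\epsilon=e^{b_{2\epsilon}}p_0$. Changing the radius of the balls in the definition of $F_\epsilon$ costs a further $L|\epsilon-\epsilon'|$. $\square$

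Theorem 4 also limits how often optimal decisions are reversed as the budget grows.

**Corollary 1.** *Fix $x\in\mathcal X$ and $\bar\epsilon>0$. Let $N(\tau)$ be the number of budgets $\epsilon\in[0,\bar\epsilon]$ with $F_\epsilon(x)=\tau$. Then*
$$\int_{\mathbb R}N(\tau)\,d\tau\le9\sqrt{dL\bar\epsilon}+11L\bar\epsilon .$$
*In particular, for almost every prior, the optimal classifiers $\{F_\epsilon>\tau\}$ change the label of $x$ only finitely many times on $[0,\bar\epsilon]$.*

*Proof.* By Banach's indicatrix formula, the integral equals the total variation of the continuous function $\epsilon\mapsto F_\epsilon(x)$. Theorem 4 bounds this variation. $\square$

### 6.2 A Matching Lower Bound

The square-root term dominates in Theorem 4 when $L\epsilon$ is small compared with $d$. In that range it cannot be improved.

**Proposition 4.** *Let $\mathcal X=\mathbb R^d$ with any norm. Let $p_1\propto e^{-0.9L\|x\|}$ and $p_0\propto e^{-0.1L\|x\|}$. If $0<2L\epsilon\le d$, then every robust logit $G$ at budget $\epsilon$ satisfies*
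$$F_0(0)-G(0)\ge0.8\sqrt{dL\epsilon}.$$

*Proof.* Put $s=\sqrt{Lr/d}\le1$ and
$$\Psi(x)=x+\min(s\|x\|,r)\,\frac{x}{\|x\|},\qquad\Psi(0)=0 .$$
This bijection moves each point by at most $r$. Its Jacobian is $(1+s)^d$ on $\{\|x\|<r/s\}$ and at least $1$ elsewhere. Since $F_0(x)=F_0(0)-0.8L\|x\|$, almost everywhere
$$\log\frac{\Psi_\sharp p_1}{p_0}\le F_0(0)+0.1Lr-\min\{d\log(1+s),\ 0.8Lr/s\}.$$
Now $\log(1+s)\ge s\log2$, $ds=Lr/s=\sqrt{dLr}$, and $Lr\le\sqrt{dLr}$. So the right side is at most $\tau^*=F_0(0)-0.59\sqrt{dLr}$.

It follows that $(\mathrm{id},\Psi)_\sharp p_1$ is a $\tau^*$-plan of mass $1$, and hence $(\varnothing,\mathcal X)$ is optimal at $\tau^*$. Therefore $G\le b\le\tau^*$ by Proposition 2(a). Finally, $0.59\sqrt2>0.8$. $\square$

## 7 Discussion

The worst-case likelihood ratio has two different kinds of regularity. In space, its slope is bounded independently of the dimension and decays at a rate set by curvature. In the budget, its speed depends on the dimension and can be of order $\sqrt{dL/\epsilon}$. Both upper bounds follow from the entropy comparison in Lemma 4.

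Our results require positive densities on a common convex set. Theorem 4 also requires Lipschitz log-densities, so it excludes Gaussian tails, which Theorems 1–3 allow. It controls the canonical density $q_\epsilon$ and the logit $F_\epsilon$. It makes no claim about arbitrary least favorable pairs, which need not be unique. It also does not rule out jumps of the decision region at a fixed prior, because the logit may be constant on an open set.

The comparison principle uses the geometry of $\mathcal X$ mainly through segments and Lemma 1. It would be interesting to know whether, among Polish spaces with the midpoint property, the flattening law characterizes synthetic lower bounds on Ricci curvature.

## A Proofs from Section 2

*Proof of Lemma 1.* First let $c$ be smooth with $\nabla^2c\succeq\eta I$ for some $\eta>0$, and let $\gamma$ be an optimal coupling for the cost $c(y-x)$. We check the entropy inequality for $\gamma$ by the standard argument [9, 16].

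Kantorovich duality gives a locally semiconcave function $\varphi$ such that $c(y-\cdot)-\varphi$ is minimized at $x$ for every $(x,y)\in\operatorname{supp}\gamma$. Hence $y=x+v(x)$ for $\alpha$-almost every $x$, where $\nabla c(v)=-\nabla\varphi$. By Alexandrov's theorem, at $\alpha$-almost every point $v$ is approximately differentiable and $\nabla^2c(v)\succeq\nabla^2\varphi$. So
$$I+Dv=\nabla^2c(v)^{-1}\big(\nabla^2c(v)-\nabla^2\varphi\big)$$
has nonnegative real eigenvalues $\lambda_j$.

For $0<t<1$, the map $\mathrm{id}+tv$ is injective on a set of full $\alpha$-measure. Indeed, suppose $x+tv=x'+tv'$ with $v\ne v'$, and let $y=x+v$ and $y'=x'+v'$. Then
$$y'-x=tv+(1-t)v',\qquad y-x'=(1-t)v+tv'.$$
By strict convexity, exchanging the two targets lowers the cost, which contradicts optimality. For $t=1$, the map is also injective on a set of full measure, since $\beta$ has a density and so $x$ is almost surely a function of $y$.

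The change of variables formula [1, Lemma 5.5.3] now gives
$$\operatorname{Ent}(Z_t)=\operatorname{Ent}(X)-\mathbb E\sum_j\log(1-t+t\lambda_j),\qquad0\le t\le1 .$$
The inequality $\log(1-t+t\lambda)\ge t\log\lambda$ yields the claim for $\gamma$.

Now choose costs $c_k$ of this kind that converge locally uniformly to $(\|z\|-R)_+$. For example, mollify this convex function and add $|z|^2/k$. Along a subsequence, the optimal couplings $\gamma_k$ converge weakly to a coupling $\gamma$.

Since $W_\infty(\alpha,\beta)\le R$, the optimal costs tend to $0$. Thus $\gamma$ is concentrated on $\{\|x-y\|\le R\}$. The laws of $Z_t$ converge weakly on a fixed compact set, and entropy is lower semicontinuous there. So the inequality passes to the limit. $\square$

## B Proofs from Section 3

*Proof of Lemma 2.* (a) The pairs $(S_1\cap S_1',S_0\cup S_0')$ and $(S_1\cup S_1',S_0\cap S_0')$ are separated. Compare the first with $(S_1,S_0)$ at $\tau$, and the second with $(S_1',S_0')$ at $\tau'$. This gives
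$$e^\tau p_0(S_0'\setminus S_0)\le p_1(S_1\setminus S_1')\le e^{\tau'}p_0(S_0'\setminus S_0).$$
As $\tau>\tau'$, both sets are null.

Suppose $x\in S_1$ and $y\in S_0'$ satisfy $\|x-y\|\le r$. The open set $\{x'\in S_1:\|x'-y\|<r\}$ is nonempty, so it has positive measure. It is contained in $S_1\setminus S_1'$, a contradiction. Thus $(S_1,S_0')$ is separated, and the inequality between $a$ and $b$ follows from their definitions.

(b) Let $\tau>\sup_{B_{r+\delta}(y)}a$, and let $(S_1,S_0)$ be optimal at $\tau$. Then $S_1$ misses $B_{r+\delta}(y)$. Adding the open ball of radius $\delta$ around $y$ to $S_0$ keeps the pair separated and does not raise its cost. So $b(y)\le\tau$. The other inequality follows by symmetry. $\square$

*Proof of Proposition 2.* Write $A=\{G>\tau\}$.

(a) If $\max_{B_\epsilon(y)}G<\tau$, then $y\in(A^c)^{-\epsilon}$ by continuity, so $b(y)\le\tau$. Conversely, suppose $b(y)<\tau<\max_{B_\epsilon(y)}G$. Then $\operatorname{dist}(y,A)<\epsilon$, and $y\in S_0'$ for a pair that is optimal at some $\tau'<\tau$. A neighborhood of $y$ then lies in $S_0'\setminus(A^c)^{-\epsilon}$, which contradicts Lemma 2(a). The formula for $a$ follows in the same way.

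(b) Since $W_\infty(p_i,p_i^*)\le\epsilon$,
$$J_\tau^*\le e^\tau p_0^*(A)+p_1^*(A^c)\le J_\tau(A)=J_\tau^*.\tag{11}$$
So $A$ is a Bayes classifier for $(p_0^*,p_1^*)$ at every $\tau$. Applying this to rational $\tau$ identifies $e^G$ with the likelihood ratio almost everywhere.

(c) Couple $Y\sim p_0$ and $Z\sim p_0^*$ with $\|Y-Z\|\le\epsilon$. Then $G(Z)\le b(Y)$. Equality in (11) gives
$$p_0^*(G>\tau)=p_0(A^{\oplus\epsilon})=p_0(b>\tau)\qquad\text{for all }\tau .$$
Hence $G(Z)=b(Y)$ almost surely. Reweighting the coupling by $e^{G(Z)}$ gives a coupling of $q_\epsilon$ and $p_1^*$ at distance at most $\epsilon$. Thus $q_\epsilon$ is a probability density within $2\epsilon$ of $p_1$. Its Bayes risk against $p_0$ is
$$\mathbb E\min(e^\tau,e^{b(Y)})=\mathbb E\min(e^\tau,e^{G(Z)})=J_\tau^* .$$

(d) For real $u$,
$$\log(1+e^u)=\int_{-\infty}^u\frac{e^\tau\,d\tau}{1+e^\tau},\qquad\log(1+e^{-u})=\int_u^\infty\frac{d\tau}{1+e^\tau}.$$
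By Tonelli's theorem, the adversarial logistic risk of any Borel function $H$ equals $\int_{\mathbb R}J_\tau(\{H>\tau\})(1+e^\tau)^{-1}d\tau$. The choice $H=G$ minimizes the integrand for every $\tau$. $\square$

## C Proofs from Section 5

*Proof of Lemma 5.* For each $\tau$, the sets
$$S_1=\Big\{x:\min_{B_r(x)}\phi>\tau\Big\},\qquad S_0=\{\phi<\tau\}$$
form a separated pair. By hypothesis, $\Psi^{-1}(S_1)=\{\phi>\tau\}$ and $\{\phi=\tau\}$ is null. So the pair costs $\int\min(e^\tau,e^\phi)\,dp_0$.

This is also the mass of the $\tau$-plan $(\Psi,\mathrm{id})_\sharp\big(\min(e^\tau,e^\phi)p_0\big)$. Hence the pair is optimal. It follows that $b\le\phi$ and $a\circ\Psi\ge\phi$. Lemma 2(a) gives $a\circ\Psi\le b$, so $b=\phi$. The last assertion is Proposition 2(a). $\square$

## D Proofs from Section 6

*Proof of Lemma 6.* Let $x_0\in S_1$ for a pair that is optimal at $(r,\tau)$. Put $R=r+\frac12\sqrt{dr/L}$. Choose $\eta\in(0,R)$ with $B_\eta(x_0)\subseteq S_1$, and let $\beta$ be uniform on $B_{R-\eta}(x_0)$.

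The class $\mathcal C(\beta)$ of Lemma 4 contains the uniform distribution on $B_\eta(x_0)$, so it is nonempty. All of its members are supported in $B_{2R}(x_0)$. For any of them,
$$\Delta\le\log\frac{\operatorname{vol}B_{2R}(x_0)}{\operatorname{vol}B_{R-\eta}(x_0)}\le d\log\frac{2R}{R-\eta}.$$
The second inequality holds because $\mathcal X$ is invariant under contractions toward $x_0$. Moreover,
$$U_0(Z_t)-U_1(X)\le F_0(X)+Lr\le F_0(x_0)+2LR+Lr .$$
Insert these bounds in (3) and let $\delta,\eta\to0$. We obtain
$$\tau-F_0(x_0)\le\frac{dr}R\log2+2LR+Lr\le(2\log2+1)\sqrt{dLr}+3Lr\le M(r).$$
This proves the bound on $a_r$. The bound on $b_r$ follows by symmetry. $\square$

*Proof of Lemma 7.* Let $x\in S_1$ and $y\in S_0'$, for pairs that are optimal at $(r,\tau)$ and $(r',\tau')$, respectively. We must show that $\tau-\tau'\le E(r,r')$, and we may assume $\tau\ge\tau'$.

Apply Proposition 3 with any $R>\bar r$, and put $\Phi=\mathbb E[U_0(Y)-U_1(X)]$. Since $\|Z_t-Y\|\le R-r$ and $\|Z_{1-t'}-X\|\le R-r'$, inequalities (3) and (4) give
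$$\tau\le t\Delta+\Phi+L_0(R-r)+\delta,\qquad\tau'\ge t'\Delta+\Phi-L_1(R-r')-\delta.\tag{12}$$

By Lemma 6, almost surely $F_0(X)\ge\tau-M(\bar r)$ and $F_0(Y)\le\tau'+M(\bar r)$. As $\|X-Y\|\le R$, it follows that
$$\tau-M(\bar r)-L_0R\le\Phi\le\tau'+M(\bar r)+L_1R .$$
Put $K=M(\bar r)+LR+\delta$. Substituting these bounds in (12) and using $\tau\ge\tau'$ gives $t\Delta\ge-K$ and $t'\Delta\le K$. Hence $|\Delta|\le KR/\underline r$.

Subtracting the two inequalities in (12) now yields
$$\tau-\tau'\le\frac{\bar r-\underline r}{R}\,|\Delta|+L(R-\underline r)+2\delta\le\frac{\bar r-\underline r}{\underline r}\,K+L(R-\underline r)+2\delta .$$
Let $\delta\to0$ and $R\downarrow\bar r$. $\square$
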